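# OPTIMAL CONTROL OF DIFFERENTIAL INCLUSIONS: IS NORMALITY GENERIC?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether solutions of an optimal control problem are normal for almost all endpoint data. They need not be: we construct a problem with polynomial data in which, for an open set of endpoints, every solution is abnormal. We then ask only for some multiplier with a positive cost component. For compact-valued Lipschitz inclusions with one scalar affine endpoint equation, such a multiplier exists for almost every right-hand side. With two equations this can fail on a set of positive measure, even for $C^\infty$ data.

## 1 Introduction

This note deals with two questions about the problem

$$\begin{array}{ll}\textit{minimize} & l(x(0),x(1)),\\ \textit{s.t.} & \dot x\in F(t,x),\quad (x(0),x(1))\in S.\end{array}\tag{1}$$

The theory of necessary conditions for (1) works best at *normal* solutions, whose multipliers all have a nonzero cost component, and at *regular* ones, which fall under the first case of Ioffe's optimality alternative [6, 7]. In [7] normality is called a generic condition, but the perturbations are not specified. The simplest ones are shifts of $S$. In smooth finite-dimensional programs, almost every shift of the constraints makes all solutions normal.

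The first question is whether the same is true of (1). Theorem 1 gives a problem with polynomial data in which, for an open set of shifts, no solution is normal and none is regular in the $W^{1,1}$-metric. The construction also yields a polynomial bracket generating distribution of corank one on $\mathbb R^7$ in which any two points are joined by a singular curve.

The second question is whether, for almost every shift, solutions have at least one multiplier with a positive cost component. Here the number of constraints matters. Suppose $F$ is compact-valued and Lipschitz, and $S$ is given by one scalar affine equation and a convex constraint on $x(0)$. Then the answer is yes (Theorem 2), although exact penalization may fail for all but countably many feasible shifts. With two equations the answer is no, even for $C^\infty$ data (Theorem 3).

Sections 2 and 3 contain definitions and earlier results. The two questions are answered in §§4 and 6, and §§5 and 7 discuss consequences and open problems.

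## 2 Notation and assumptions

We write $(x|y)$ for the inner product, $B$ for the closed unit ball and $d$ for distance. The limiting subdifferential and normal cone are $\partial$ and $N$, and $\operatorname{Gr}F_t$ is the graph of $F(t,\cdot)$. Arcs are defined on $[0,1]$, with $\|x\|_{1,1}=\|x(0)\|+\int\|\dot x\|dt$. We abbreviate $l(x(0),x(1))$ to $l(x)$, and likewise for other functions of the endpoints. The standing assumptions are:

(**A₁**) $l$ is locally Lipschitz and $S$ is closed;

(**A₂**) $F$ has nonempty compact values in $\mathbb R^n$ and is measurable in $t$;

(**A₃**) for every $R$ there is a summable $k(t)$ such that, for $x,x'\in RB$,
$$F(t,x)\subset k(t)B,\qquad F(t,x)\subset F(t,x')+k(t)\|x-x'\|B.$$

A *solution* is a global minimizer in (1). *Local solutions* refer to the $W^{1,1}$-norm. A *multiplier* for $x_*$ is a pair $\lambda\ge0$, $p\in W^{1,1}$ such that

(a) $\lambda+\|p\|_\infty=1$;

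(b) $(p(0),-p(1))\in\lambda\partial l(x_*(0),x_*(1))+N(S,(x_*(0),x_*(1)))$;

(c) $(p(t)|\dot x_*(t))=\max\{(p(t)|v):v\in F(t,x_*(t))\}$ a.e.;

(d) $\dot p(t)\in\operatorname{conv}\{w:(w,p(t))\in N(\operatorname{Gr}F_t,(x_*(t),\dot x_*(t)))\}$ a.e.

Every local solution has a multiplier [6, 14]. We call a multiplier *positive* if $\lambda>0$, and ignore the normalization (a) for nonzero pairs.

Let $\Phi$ be the set of admissible trajectories and put
$$\varphi(x)=d((x(0),x(1)),S)+\int_0^1d(\dot x,F(t,x))\,dt.$$
A local solution $x_*$

- is *normal* if $\lambda$ is bounded away from zero over all its multipliers;
- is *regular* if $d(x,\Phi)\le K\varphi(x)$ for some $K$ and all $x$ near $x_*$ in $W^{1,1}$;
- *admits an exact penalty* if it is an unconstrained local minimizer of $l+K\varphi$ for some $K$.

## 3 Generic normality: a brief overview

In finite dimensions, generic normality comes from Sard's theorem. See [13] for smooth programs and [8] for semialgebraic set-valued mappings. Sard's theorem fails in Hilbert space, by an example of Kupka [9] based on binary expansions. That example is not an optimal control problem.

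Two positive results do not depend on dimension. If only inequalities are shifted, the value function is monotone. It is therefore differentiable almost everywhere in the interior of its domain, and at such points solutions admit an exact penalty (Clarke [3]). If equations are shifted and the value function is lower semicontinuous, it has proximal subgradients on a dense subset of its domain. This gives positive multipliers for a dense set of shifts, as in [11], but says nothing about measure.

The closest work concerns the sub-Riemannian Sard conjecture, which asserts that the singular curves issuing from a point reach only a null set. Belotto da Silva, Parusiński and Rifford [1] proved it for analytic distributions of corank one under an additional "splittability" hypothesis. Lerario, Rizzi and Tiberio [10] recently disproved the general conjecture with a distribution of corank two on $\mathbb R^4$. In their example the endpoints of singular length *minimizers* still form a null set.

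Perturbing the dynamics is a different matter (see [2]), which we do not consider.

## 4 Polynomial problems: new developments

Let $\omega:\mathbb R^6\to\mathbb R^6$ be a polynomial map, identified with the form $\sum\omega_idx_i$. Put $A=\omega'-(\omega')^T$, so that $d\omega(u,v)=(Au|v)$. Consider the following problem with state $(x,y,z)\in\mathbb R^6\times\mathbb R\times\mathbb R$:

$$\begin{array}{ll}\textit{minimize}& z(1)-z(0),\\ \textit{s.t.}&(\dot x,\dot y,\dot z)\in\{(u,\ (\omega(x)|u),\ \|A(x)u\|^2):\ \|u\|\le R\},\\ &(x(0),y(0))=\xi_0,\quad (x(1),y(1))=\xi_1.\end{array}\tag{2}$$

It satisfies (A₁)–(A₃), and shifting $S$ amounts to changing $(\xi_0,\xi_1)$.

**Theorem 1.** *There are a polynomial $\omega$ and an open set $\Omega\subset\mathbb R^7$ of full measure with the following property. Let $Q\subset\Omega$ be compact and let $R$ be sufficiently large. Then for all $\xi_0,\xi_1\in Q$ problem (2) has a solution, every solution has a multiplier with $\lambda=0$, and no solution is regular.*

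Call a Lipschitz curve in $\mathbb R^6$ *characteristic* if $A(x)\dot x=0$ a.e., and call $Y(x)=\int(\omega(x)|\dot x)dt$ its *action*. Characteristic curves can be reversed, concatenated and reparametrized with constant speed. The theorem rests on the following fact.

**Proposition.** *There is a polynomial $\omega$ such that, for any $x_0,x_1\in\mathbb R^6$ and $b\in\mathbb R$, some characteristic curve from $x_0$ to $x_1$ has action $b$. There is an open set $\Omega_0$ of full measure such that these curves can be chosen with bounded length when $b$ is bounded and $x_0,x_1$ stay in a compact subset of $\Omega_0$.*

Trajectories of polynomial differential equations are known to occur as singular curves [5]. We use an equation with complex time. Its monodromy lets us steer every point to the origin.

**Proof.** *Step 1: a form on $\mathbb C^3$.* Let $D=\zeta_1\zeta_2(\zeta_2-\zeta_1)$. On $\{D\neq0\}$ use the coordinates
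$$\zeta_1\ne0,\qquad q=\zeta_2/\zeta_1\in\mathbb C\setminus\{0,1\},\qquad r=\zeta_3/\zeta_1,$$
so that $D=\zeta_1^3q(q-1)$. With $\alpha=\frac14-i$, set
$$\theta=dr-\Big(\frac{\alpha r}{q}+\frac1{q-1}\Big)dq,\qquad \Theta=D^4\theta.$$
We have
$$\zeta_1D\,\theta=\zeta_2(\zeta_2-\zeta_1)(\zeta_1d\zeta_3-\zeta_3d\zeta_1)-\big(\alpha\zeta_3(\zeta_2-\zeta_1)+\zeta_1\zeta_2\big)(\zeta_1d\zeta_2-\zeta_2d\zeta_1).$$
Hence $\Theta$ is $D^2$ times a polynomial form, and both $\Theta$ and $d\Theta$ vanish at the points of $\{D=0\}$. Near any other point, after choosing branches,
$$\Theta=I\,dJ,\quad d\Theta=dI\wedge dJ,\qquad I=D^4q^\alpha,\quad J=q^{-\alpha}r-\int\frac{q^{-\alpha}dq}{q-1}.\tag{3}$$

Given a piecewise smooth path $q(\cdot)$ in $\mathbb C\setminus\{0,1\}$, solve the linear equations
$$\dot\zeta_1=-\Big(\frac{\alpha+4}{12q}+\frac1{3(q-1)}\Big)\zeta_1\dot q,\qquad \dot r=\Big(\frac{\alpha r}q+\frac1{q-1}\Big)\dot q.\tag{4}$$
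We call $\zeta=\zeta_1\cdot(1,q,r)$ a *lift* of the path. Equations (4) say exactly that $dI(\dot\zeta)=dJ(\dot\zeta)=0$. By (3), along every lift
$$\Theta(\dot\zeta)=0,\qquad d\Theta(\dot\zeta,\cdot)=0.\tag{5}$$

*Step 2: monodromy.* Let $\gamma_0,\gamma_1$ be the positively oriented circles of radius $1/2$ about $0$ and $1$, both starting at $q=1/2$. By (4), their lifts act as follows:
$$\begin{array}{lll}\gamma_0:& |\zeta_1|\mapsto e^{-\pi/6}|\zeta_1|,& r\mapsto\mu r+\nu,\\ \gamma_1:&|\zeta_1|\mapsto|\zeta_1|,& r\mapsto r+\tau.\end{array}$$
Here $\mu=e^{2\pi i\alpha}=ie^{2\pi}$ and $\nu$ is a constant. The residue theorem, applied to the integral in (3), gives $\tau=2\pi i\,2^{-\alpha}\ne0$.

Let $\gamma_2$ be $\gamma_0^{-1}$ followed by $\gamma_1$ and then by $\gamma_0$. Its lift preserves $|\zeta_1|$ and sends $r$ to $r+\mu\tau$. Since $\mu$ is not real, $\tau$ and $\mu\tau$ generate a lattice. Let $\Pi$ be a closed fundamental parallelogram of it.

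*Step 3: reaching the origin.* Suppose $q=1/2$ and $r\in\Pi$. Lift $\gamma_0$, and then lift loops $\gamma_1^{\pm1},\gamma_2^{\pm1}$ so as to bring $r$ back to $\Pi$. Call this a *cycle*.

Since $\mu\Pi+\nu$ is bounded, a fixed finite list of words in the loops suffices for all cycles. The lift is linear in the initial value of $\zeta_1$, and the initial $r$ lies in a compact set. So a cycle has length at most $C|\zeta_1|$ in $\mathbb C^3$, where $C$ is a fixed constant and $\zeta_1$ is the initial value. Each cycle multiplies $|\zeta_1|$ by $e^{-\pi/6}$. An infinite succession of cycles is therefore a curve of finite length ending at the origin.

Starting from an arbitrary point with $D\ne0$, we first lift a path leading to $q=1/2$. We then bring $r$ into $\Pi$ by the loops $\gamma_1^{\pm1},\gamma_2^{\pm1}$, and run the cycles. Starting from a point with $D=0$, we take the straight segment to the origin, which lies in $\{D=0\}$. Thus every point of $\mathbb C^3$ is joined to the origin by a rectifiable curve satisfying (5) a.e.

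The loops avoid $q=2$, and we choose the initial path to avoid it too. If that path has to start at $q=2$, we begin with the segment
$$q=2+i\sigma,\qquad0\le\sigma\le1,\tag{6}$$
and avoid $2$ afterwards.

*Step 4: the form $\omega$.* Write points of $\mathbb R^6$ as $x=(w,\zeta_3)\in\mathbb C^2\times\mathbb C$. Put $c=(1,2)$ and
$$\Psi(w,\zeta_3)=(c+\|w\|^2w,\ \zeta_3),\qquad \omega=\Psi^*\operatorname{Re}\Theta,\qquad o=\Psi^{-1}(0).$$
The map $\Psi$ is a real polynomial homeomorphism, so $\omega$ is polynomial. The inverse of $\Psi$ is smooth off $\Lambda=\{c\}\times\mathbb C$, with derivative of norm at most $1+\|(\zeta_1,\zeta_2)-c\|^{-2/3}$.

We claim that the preimages of the curves of Step 3 have finite length. Apart from a possible initial piece (6), each of these curves is a compact set disjoint from $\Lambda$, because $q=2$ and $D=2$ on $\Lambda$. On the piece (6),
$$\sqrt5\,\|(\zeta_1,\zeta_2)-c\|\ge|\zeta_2-2\zeta_1|=|\zeta_1|\sigma,$$
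and $\sigma^{-2/3}$ is summable. This proves the claim. By (5), *every point of $\mathbb R^6$ is joined to $o$ by a characteristic curve of zero action.*

Let $\Omega_0=\Psi^{-1}\{D\cdot(\zeta_2-2\zeta_1)\neq0\}$, the complement of a proper algebraic set. For starting points in a compact subset of $\Omega_0$, the initial paths can be taken of bounded length within a fixed compact subset of $\mathbb C\setminus\{0,1,2\}$. Then $\zeta_1$ and $r$ are bounded on arrival at $q=1/2$. Hence the curves of Step 3 have bounded length and keep a fixed distance from $\Lambda$, so their preimages have bounded length. The lengths are also bounded for starting points in a bounded subset of $\{w=0\}$, since in (4) the motion of $(\zeta_1,\zeta_2)$ does not depend on $r$.

*Step 5: producing action.* The function $I$ depends only on $(\zeta_1,\zeta_2)$, so $d(I\circ\Psi)=0$ wherever $w=0$. By (3), $d\omega=0$ at these points, and every Lipschitz curve in $\{w=0\}$ is characteristic. On the other hand, the restriction of $\omega$ to $\{w=0\}$ is $16\operatorname{Re}d\zeta_3$.

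Now follow the route
$$x_0\to o\to(0,0)\to(0,b/16)\to o\to x_1.$$
The middle piece is a straight segment of action $b$. The other four pieces come from Step 4 and have zero action. ∎

**Proof of Theorem 1.** Let $\Omega=\Omega_0\times\mathbb R$. Write $\xi_i=(x_i,y_i)$ and $b=y_1-y_0$. Take $R$ larger than the lengths which the Proposition provides for the actions $b$ and $b+1$, over all $\xi_0,\xi_1\in Q$. Then the value of (2) is zero and is attained, and the $x$-component $x_*$ of every solution is characteristic.

Put $p(t)=(-\omega(x_*(t)),1,0)$. The smooth function $v_y-(\omega(x)|v_x)$ of the state and the velocity $v=(v_x,v_y,v_z)$ vanishes on $\operatorname{Gr}F_t$. Its gradient is therefore normal to the graph. Along the solution this gradient is
$$\big((-\omega'(x_*)^T\dot x_*,0,0),\ p\big)=(\dot p,p),$$
because $A(x_*)\dot x_*=0$. This gives (d). Condition (c) holds since $p(t)$ annihilates all velocities available at $x_*(t)$. Condition (b) holds with $\lambda=0$ since $p_z=0$.

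Suppose now that the solution is regular, with constant $K>0$. Let $\mathcal A$ be the convex set of $R$-Lipschitz curves from $x_0$ to $x_1$. Each $x\in\mathcal A$ generates a trajectory $\hat x$ with the same initial state as the solution. This trajectory depends continuously on $x$ in $W^{1,1}$, and $\varphi(\hat x)=|Y(x)-b|$.

For variations $h$ vanishing at both ends, $Y'(x)h=-\int(A(x)\dot x|h)dt$. The map $x\mapsto A(x)\dot x\in L_1$ is continuous and vanishes at $x_*$. Hence, on some ball about $x_*$ in $\mathcal A$,
$$|Y(x)-Y(x')|\le\|x-x'\|_{1,1}/(4K).\tag{7}$$

The set $\mathcal A$ contains a curve of action $b+1$. On the segment joining it to $x_*$, the action is a nonconstant polynomial. So there are $x\in\mathcal A$ arbitrarily close to $x_*$ with $Y(x)\ne b$. For such $x$, regularity gives $x'\in\mathcal A$ with $Y(x')=b$ and $\|x-x'\|_{1,1}\le2K|Y(x)-b|$. If $x$ is close enough to $x_*$, both curves lie in the ball, and (7) gives $|Y(x)-b|\le\frac12|Y(x)-b|$. This is a contradiction. ∎

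## 5 A consequence and an open problem

**Corollary.** *For the $\omega$ of the Proposition, the polynomial vector fields $\partial_{x_i}+\omega_i(x)\partial_y$, $i=1,\dots,6$, span a bracket generating distribution of corank one on $\mathbb R^7$. Any two points of $\mathbb R^7$ are joined by a singular horizontal curve.*

**Proof.** Some closed curves have nonzero action, so $A\not\equiv0$. Up to sign, the iterated brackets include all partial derivatives of the entries of $A$, multiplied by $\partial_y$. One of these derivatives is a nonzero constant, so the distribution is bracket generating.

By the Proposition, any two points are joined by the horizontal lift of a characteristic curve. Along it, the covector $(-\omega(x(t)),1)$ annihilates the distribution and solves the adjoint equation. ∎

Thus the Sard conjecture fails for analytic distributions of corank one, and the additional hypothesis in [1] cannot be dropped.

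The cost in (2) is designed to vanish on characteristic curves, so Theorem 1 says nothing about length minimizers.

**Problem 1.** *Can all solutions be abnormal for an open set of endpoints if the dynamics is polynomial and affine in the control, and the integrand is polynomial and strongly convex in the control?*

## 6 Positive multipliers: new developments

The solutions in Theorem 1 also have the positive multiplier $\lambda=1$, $p=(0,0,-1)$. This leads to the second question.

**Theorem 2.** *Assume (A₁)–(A₃). Let $C\subset\mathbb R^n$ be closed and convex, let $h:\mathbb R^{2n}\to\mathbb R$ be affine, and put*
$$S_a=\{(x_0,x_1):\ x_0\in C,\ h(x_0,x_1)=a\}.$$
*Then for almost every $a\in\mathbb R$, every local solution of (1) with $S=S_a$ has a positive multiplier.*

We use two known results.

*The Denjoy–Young–Saks theorem* [12, Ch. IX] implies that an arbitrary real function on $\mathbb R$ has an infinite one-sided derivative only on a null set.

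*The continuous Filippov theorem* [4] concerns a mapping $G$ satisfying (A₂) and (A₃) with one $k$ for the whole space. It provides a constant $c$ with the following property. For any continuous path $\sigma\mapsto Z_\sigma\in W^{1,1}$, $\sigma\in[0,1]$, and any $\eta>0$, there is a continuous path of trajectories $X_\sigma$ of $G$ with $X_\sigma(0)=Z_\sigma(0)$ and
$$\|X_\sigma-Z_\sigma\|_\infty\le\eta+c\int_0^1d(\dot Z_\sigma,G(t,Z_\sigma))\,dt.\tag{8}$$

**Proof of Theorem 2.** We can compose $F(t,\cdot)$ with the projection onto $RB$, $R=1,2,\dots$, and unite the resulting exceptional sets. So we may assume that one $k$ serves for all $x$. Let $\mathcal T$ be the set of trajectories with $x(0)\in C$, and let $(v_i)$ be a dense sequence in $L_1$.

*Step 1: the exceptional values.* Extend $x\in\mathcal T$ by the coordinate $\int_0^t\|\dot x-v_i\|ds$. This gives a trajectory of
$$G_i(t,x)=\{(v,\|v-v_i(t)\|):v\in F(t,x)\},$$
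a mapping with Lipschitz constant $2k(t)$. Let $\mathcal K_i$ be the uniform closure of the set of these extended trajectories. Let $E_1$ be the set of values taken by $h$ at its local maxima and minima on the spaces $\mathcal K_i$. These spaces have countable bases, so $E_1$ is countable.

For each of the countably many balls
$$U=\Big\{x\in\mathcal T:\ \|x(0)-\xi\|+\int_0^1\|\dot x-v_i\|dt<r\Big\},\qquad \xi\in\mathbb Q^n,\ 0<r\in\mathbb Q,$$
put $V_U(b)=\inf\{l(x):x\in U,\ h(x)=b\}$. Let $E_2$ be the set of $a$ such that, for some $U$, the value $V_U(a)$ is finite and
$$\frac{V_U(b)-V_U(a)}{|b-a|}\to-\infty$$
either as $b\downarrow a$ or as $b\uparrow a$. Replacing the value $+\infty$ of $V_U$ by $0$ and applying the Denjoy–Young–Saks theorem, we see that $E_2$ is null. Fix $a\notin E_1\cup E_2$.

*Step 2: every $Z\in\mathcal K_i$ with $h(Z)=a$ is a uniform limit of extended trajectories on which $h=a$.* Let $\delta>0$. Since $a\notin E_1$, there are extended trajectories $Z_0,Z_1$ within $\delta/2$ of $Z$ with $h(Z_0)<a<h(Z_1)$. Define $Z_\sigma$ by
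$$Z_\sigma(0)=(1-\sigma)Z_0(0)+\sigma Z_1(0),\qquad \dot Z_\sigma=\dot Z_1\text{ on }[0,\sigma],\quad \dot Z_\sigma=\dot Z_0\text{ on }(\sigma,1].$$
Then $Z_\sigma$ is within $\delta$ of $Z_1$ on $[0,\sigma]$ and within $2\delta$ of $Z_0$ afterwards. The integral in (8) is therefore at most $4\delta\int k$, and it vanishes for $\sigma=0,1$.

For small $\eta$ we obtain a continuous path of extended trajectories, within $O(\delta)$ of $Z$, along which $h-a$ changes sign. The claim follows.

*Step 3: minimization in thin slabs.* Let $x_*$ be a local solution for $S_a$. Choose $U$ so that $V_U(a)=l(x_*)$ and $x_*$ lies strictly inside the concentric closed ball $U'$ of half the radius. Since $a\notin E_2$, there are $K\ge0$ and sequences $b_m^-\uparrow a$, $b_m^+\downarrow a$, distinct from $a$, such that
$$V_U(b_m^\pm)\ge l(x_*)-K|b_m^\pm-a|.\tag{9}$$
Put
$$M(x)=l(x)+(K+1)|h(x)-a|,\qquad \mathcal X_m=\{x\in U':\ b_m^-\le h(x)\le b_m^+\}.$$

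We claim that $\inf_{\mathcal X_m}M\to l(x_*)$. Otherwise, along a subsequence, there are $x_m\in\mathcal X_m$ with $l(x_m)\le l(x_*)-\gamma$ for some $\gamma>0$. By the Arzelà–Ascoli theorem, their extensions have a cluster point $Z\in\mathcal K_i$, and $h(Z)=a$. Step 2 then yields $x\in\mathcal T$ with $h(x)=a$ and $l(x)<l(x_*)$. The extra coordinate ensures that $x\in U$. This contradicts the choice of $U$.

The space $\mathcal X_m$ is complete in $W^{1,1}$. Ekeland's principle gives $\varepsilon_m\to0$ and $z_m\in\mathcal X_m$ such that $z_m\to x_*$, $M(z_m)\le l(x_*)$, and $z_m$ minimizes
$$M(x)+\varepsilon_m\|x-z_m\|_{1,1}\tag{10}$$
on $\mathcal X_m$. By (9), $M>l(x_*)$ at the points of $\mathcal X_m$ where $h=b_m^\pm$. Hence $b_m^-<h(z_m)<b_m^+$. For large $m$, therefore, $z_m$ is a local minimizer of (10) on the whole of $\mathcal T$.

*Step 4: passage to the limit.* Treat the integral in (10) as an additional state and apply (a)–(d). Normals $(w,q)$ to $\operatorname{Gr}F_t$ satisfy $\|w\|\le k(t)\|q\|$. As the right endpoint is free, $\lambda=0$ would force the costate to vanish, so we may take $\lambda=1$. The sum rule then gives arcs $p_m$ and numbers $|\mu_m|\le K+1$ with
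$$(p_m(0),-p_m(1))\in\partial l(z_m(0),z_m(1))+\mu_m\nabla h+N(C,z_m(0))\times\{0\}+\varepsilon_mB,$$
$$(p_m|v-\dot z_m)\le\varepsilon_m\|v-\dot z_m\|\quad\text{for all }v\in F(t,z_m),$$
$$\dot p_m\in\operatorname{conv}\{w:\ (w,q)\in N(\operatorname{Gr}F_t,(z_m,\dot z_m))\text{ for some }q\in p_m+\varepsilon_mB\},$$
the last two relations holding a.e.

The vectors $p_m(1)$ are bounded and $\|\dot p_m\|\le k(\|p_m\|+\varepsilon_m)$. Along a subsequence, $\mu_m$ converges, $p_m\to p$ uniformly, $\dot p_m\to\dot p$ weakly in $L_1$, and $\dot z_m\to\dot x_*$ a.e.

In the limit, the first two relations give (b), with $\lambda=1$, and (c). For almost every $t$ the sets under the convex hull are uniformly bounded. By closedness of the limiting normal cone mapping, their upper limit lies in the set appearing in (d). Mazur's theorem now gives (d). ∎

The next theorem shows that Theorem 2 cannot be derived from exact penalization at $x_*$, and that it does not extend to two equations.

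**Theorem 3.** *For $m=1,2$ there are problems (1) with linear $l$, with*
$$F(t,X)=f(t,X)+[-1,1]e_1,\qquad f\in C^\infty,$$
*and with $S_a$ defined by $y(1)-y(0)=a$, where $y\in\mathbb R^m$ is a group of coordinates of the state $X$, such that the following hold.*

(i) *For $m=1$, the feasible values of $a$ form the interval $[-1,1]$. For each of them that is not a dyadic rational, solutions exist and none admits an exact penalty.*

(ii) *For $m=2$, there is a compact set of positive measure of values $a$ for which solutions exist and none has a positive multiplier.*

**Proof.** As in Kupka's example [9], the value of the constraint will be read off a sequence of digits. The first coordinate $x$ of the state satisfies $|\dot x|\le1$ and has free endpoints. For $j\ge1$ put
$$t_j=1-\frac1j,\qquad\delta_j=\frac1{20j(j+1)},\qquad T_j=[t_{j+1}-\delta_j,\ t_{j+1}].$$
Let $\chi_j\ge0$ be a rescaled copy of a fixed smooth bump, supported in $T_j$, with $\int\chi_j=1$. Choose a smooth odd $g:\mathbb R\to[-1,1]$ with $g(\xi)=1$ for $\xi\ge1$. Choose a smooth even $\psi:\mathbb R\to[0,1]$ equal to $1$ on $[-2,2]$ and to $0$ outside $(-3,3)$. Set
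$$g_j(t,x)=\chi_j(t)g(x/\delta_j),\qquad \psi_j(t,x)=\chi_j(t)\psi(x/\delta_j),$$
$$w_j=\int_0^1 g_j(t,x(t))\,dt\in[-1,1],\qquad\beta_j=\int_0^1\psi_j(t,x(t))\,dt\ge0.$$
Each derivative of $g_j$ and $\psi_j$ is bounded by a polynomial in $j$. We need two observations.

(α) *Either $\beta_j=1$, or $x$ has constant sign on $T_j$ and $w_j$ equals that sign.* Indeed, if $|x|<\delta_j$ somewhere on $T_j$, then $|x|\le2\delta_j$ throughout $T_j$.

(β) *Every sequence of signs $(w_j)$ is realized with all $\beta_j=0$.* Take $x=3w_j\delta_j$ on $T_j$ and interpolate linearly. This is possible because, for $j\ge2$, the gap between $T_{j-1}$ and $T_j$ has length $19\delta_j$, while $3(\delta_{j-1}+\delta_j)\le12\delta_j$.

*Proof of* (i). Let
$$\dot y=\sum_j2^{-j}g_j(t,x),\qquad\dot z=\sum_j(2/3)^j(g_j+7\psi_j)(t,x),\qquad l=z(1)-z(0).$$
The right-hand sides are $C^\infty$. The problem is to minimize $\sum(2/3)^j(w_j+7\beta_j)$ subject to $\sum2^{-j}w_j=a$. By (β), it is feasible exactly when $|a|\le1$.

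A nondyadic $a$ has an expansion $\sum2^{-j}a_j$, $a_j=\pm1$, in which both signs occur infinitely often. Suppose that an admissible trajectory has $(w_i)\ne(a_i)$, and let $j$ be the first index of disagreement. We cannot have $w_j=-a_j$, since the constraint would then force all later $a_i$ to be equal. Thus $|w_j|<1$, and $\beta_j=1$ by (α). The cost then exceeds $\sum(2/3)^ia_i$ by at least
$$7(2/3)^j-2\sum_{i\ge j}(2/3)^i=(2/3)^j.$$
So the solutions are exactly the trajectories with $w_j=a_j$ and $\beta_j=0$ for all $j$.

Take a solution and a maximal block $a_j=\dots=a_{j'}=1$ with $j>1$. By (α), $x$ has a zero between $T_{j-1}$ and $T_j$, and another between $T_{j'}$ and $T_{j'+1}$. Replace $x$ by $-x$ between these zeros. The cost falls by at least $2(2/3)^j$, while $\varphi\le4\cdot2^{-j}$ on the new trajectory.

There are such blocks with $j\to\infty$. The new trajectories differ from the solution only on $[t_j,1]$, so they converge to it in $W^{1,1}$. Hence no penalty $K\varphi$ is exact.

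*Proof of* (ii). Put $c_i=2^{-i}+3^{-i}$ and
$$\Gamma=\Big\{\sum_{i\ge1} c_i\sigma_i:\ \sigma_i=\pm1\Big\}.$$
The tail $\sum_{i>N}c_i=2^{-N}+\frac123^{-N}$ is less than $c_N$. So $\Gamma$ is a Cantor set, of measure $\lim2^{N+1}(2^{-N}+\frac123^{-N})=2$. Each finite sum $\sum_{i\le N}c_i\sigma_i$, $N\ge0$, is the midpoint of a gap and does not belong to $\Gamma$.

Put $\epsilon_j=e^{-\sqrt j}$. Let $\rho_j$ be a rescaled copy of a fixed smooth step, equal to $1$ for $s\le\epsilon_{j+1}$ and to $0$ for $s\ge\epsilon_j$. Let $\dot s=0$ and
$$\dot y_1=\sum_ic_i\rho_{2i-1}(s)g_{2i-1}(t,x),\qquad\dot y_2=\sum_ic_i\rho_{2i}(s)g_{2i}(t,x),$$
$$\dot z=2\sum_j\epsilon_j\psi_j(t,x),\qquad l=z(1)-z(0)-s(1).$$
The right-hand sides are $C^\infty$. Indeed, $c_i$ decays exponentially, each derivative of $\rho_j$ grows subexponentially in $j$, and $\epsilon_j$ decays faster than any power of $j$.

Let $a\in\Gamma\times\Gamma$, a set of measure $4$. By (β), there is an admissible trajectory with $s=0$ and cost $0$. The cost is nonnegative when $s=0$ and positive when $s<0$. If $s\ge\epsilon_1$, then $y$ is constant and the trajectory is not admissible.

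It remains to consider $\epsilon_{j+1}\le s<\epsilon_j$ for some $j$. Then $\rho_i(s)=1$ for $i<j$ and $\rho_i(s)=0$ for $i>j$. If $|w_i|=1$ for all $i<j$, the component of $y(1)-y(0)$ that does not involve $w_j$ is one of the finite sums above. It lies outside $\Gamma$, which is impossible. So $\beta_i=1$ for some $i<j$, and the cost is at least $2\epsilon_i-s>0$.

Thus solutions exist, and all of them have $s=0$. For our $F$, condition (d) implies $\dot p=-f_X^Tp$. Every $\rho_j$ is constant near $s=0$, so $\dot p_s=0$. The endpoints of $s$ are free, so (b) gives $p_s(0)=0$ and $p_s(1)=\lambda$. Therefore $\lambda=0$. ∎

## 7 Discussion and open problems

Theorem 1 shows that the singular case of the optimality alternative in $W^{1,1}$ cannot be avoided by a small change of the endpoints, even for polynomial data. Theorems 2 and 3(i) show that a positive multiplier may exist for almost every shift in a problem where exact penalization fails for almost every feasible one.

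The difference between one equation and two is geometric. In a smooth problem, the absence of a positive multiplier means that the cost can be lowered at first order while the constraints move at higher order. On the line, the value of the constraint then sweeps out a one-sided neighborhood, and the value function acquires an infinite one-sided derivative. In the plane it may travel through the gaps of a Cantor set of positive measure, as it does in Theorem 3(ii).

Both examples of Theorem 3 use functions that are flat but not constant.

**Problem 2.** *For polynomial or real analytic control systems, does every solution have a positive multiplier for almost all endpoint data? Does it admit an exact penalty?*

Inequalities alone are covered by [3], and a single equation by Theorem 2. Neither argument covers their combination.

**Problem 3.** *Does Theorem 2 remain true if one equation and finitely many inequalities are shifted together?*
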